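# ON THE LIMITS OF THE SEMIDEFINITE HIERARCHY FOR MIMO DETECTION OF QAM SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many semidefinite relaxations (SDRs) have been proposed for multiple-input multiple-output (MIMO) detection of quadrature amplitude modulation (QAM) signals, in the hope that a tight enough one will match maximum-likelihood (ML) detection. We determine how far this approach can go within the fixed levels of the Lasserre hierarchy. The channel is i.i.d. complex Gaussian, with at least as many receive as transmit antennae, and its size tends to infinity. For every \(M^2\)-QAM constellation and every fixed signal-to-noise ratio (SNR), the large-system value of the relaxation converges, as the level grows, to the minimum of an explicit scalar problem. This minimum is strictly below the ML value, and its minimizers determine the error rate of a natural rounding procedure. For square channels with noise variance \(\sigma^2\le1\), quantizing the solution of any fixed level gives the error rate of the box relaxation, up to \(O(M^{-1/3})\). Hence, when \(1/M\ll\sigma^2\ll1\), these detectors get almost every symbol wrong, while ML gets almost every symbol right.

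***Index Terms***— MIMO Detection, QAM, Semidefinite Relaxation, Sum-of-Squares Hierarchy, Performance Analysis

## 1. INTRODUCTION

The SDR detector replaces the ML detection problem by a convex program. For binary signals on real channels, it approximates the optimal log-likelihood value within a constant factor at low SNR [10] and attains full diversity [8]. For QAM signals, So [21] proved a low-SNR approximation guarantee for the relaxation of Mao et al. [14], and Ma et al. [13] showed that this relaxation is equivalent to other popular ones. Tighter relaxations exist [15], and the Lasserre hierarchy [12] supplies an unending sequence of them. It is therefore natural to ask how well the best of them performs. Exact error rates are known for the much weaker box relaxation [23]. For binary signals on square real channels, a different algorithm reaches the ML threshold for exact recovery, where the SNR grows with the dimension [18]. Neither result addresses the hierarchy.

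In this paper we answer the question for i.i.d. complex Gaussian channels with at least as many outputs as inputs. The SNR, the constellation and the level are fixed while the dimension grows. Theorem 1 identifies the limit of the relaxation values as the level then increases, and shows that it lies strictly below the ML value at every SNR. It also gives the limiting error rate, up to the choice of a minimizer of a scalar problem. Theorem 2 treats square channels with \(\sigma\le1\). There, as the constellation grows, the error rate at *every* fixed level approaches that of the box relaxation, and the integrality ratio can grow linearly in \(M\).

The proof separates the mean of a relaxed solution from its covariance. In one direction we use the conditioning argument of [1, 19]. In the other we lift a covariance matrix to an arbitrary level. Lifting theorems for the hypercube were proved by Mohanty, Raghavendra and Xu [16] for degree four, and by Kunisky [11] for higher degrees under stronger incoherence conditions; see [6] for random subspaces. We start from Kunisky's sum over forests, allow biased marginals, and add a correction of the kind he anticipated. Our scalar problem resembles the replica predictions of [9] for the basic relaxation of synchronization problems.

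## 2. PRELIMINARIES

### 2.1. The MIMO Detection Problem

Let \(M\ge2\) be a power of two, \(L=M-1\), and \(\mathcal A=\{\pm1,\pm3,\dots,\pm L\}\). In real form, the channel is

\[
y=H\bar x+w,\qquad H=\frac1{\sqrt n}\begin{bmatrix}H_R&-H_I\\H_I&H_R\end{bmatrix}\in\mathbb R^{m\times n}.
\]

Here \(H_R,H_I\) have i.i.d. standard Gaussian entries, \(\bar x\) is uniform on \(\mathcal A^n\), and \(w\sim N(0,\sigma^2I)\), all independent. The SNR parameter of [21] is \(\rho=1/(2\sigma^2)\). We fix \(M\) and \(\sigma>0\), and let \(n\to\infty\) with \(m/n\to\delta\ge1\). We write "w.h.p." for "with probability tending to one," and \(|\cdot|\) for the Euclidean norm.

The ML value is \(\mathrm{val}_{ml}=\min_{s\in\mathcal A^n}|y-Hs|^2\). The *error rate* of \(x\in[-L,L]^n\) is the fraction of indices \(i\) for which the point of \(\mathcal A\) nearest to \(x_i\) is not \(\bar x_i\). Ties are broken arbitrarily.

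### 2.2. Semidefinite Relaxations of the ML Detection Problem

Let \(\mathcal P_d\) be the span of the functions on \(\mathcal A^n\) that depend on at most \(d\) coordinates. A *level-\(d\) pseudo-expectation* is a linear functional \(\tilde{\mathbb E}\) on \(\mathcal P_{2d}\) with \(\tilde{\mathbb E}1=1\) and \(\tilde{\mathbb E}f^2\ge0\) for all \(f\in\mathcal P_d\). The level-\(d\) relaxation is

\[
\mathrm{val}_d=\min_{\tilde{\mathbb E}}\tilde{\mathbb E}|y-Hs|^2 .
\]

It is at least as tight as the degree-\(2d\) moment relaxation in any coordinatewise encoding of the symbols, whether by bits, powers or indicators. In particular, level one dominates the relaxation in [14, 21]. If \(\tilde{\mathbb E}\) has mean \(x\) and covariance \(W\), its objective value is

\[
|y-Hx|^2+\operatorname{tr}(HWH^T).\tag{1}
\]

One can detect by quantizing \(x\). For \(d\ge2\), one can also condition first, as in [1, 19].

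**Conditional Rounding Procedure**

1. Take an optimal \(\tilde{\mathbb E}\), and draw \(k\) uniformly from \(\{0,\dots,d-2\}\).
2. Repeat \(k\) times: draw \(i\) uniformly, sample \(a\) from the current marginal of \(s_i\), and condition \(\tilde{\mathbb E}\) on \(s_i=a\). Each repetition lowers the level by one.
3. Quantize the mean of the resulting pseudo-expectation.

### 2.3. A Scalar Problem

The pairs (mean, standard deviation) of laws on \(\mathcal A\) form the set

\[
\Omega=\{(x,v):v\ge0,\ x^2+v^2\le L^2,\ (x-c)^2+v^2\ge1\text{ for all even }c\in(-L,L)\}.
\]

Indeed, these inequalities say that \((x,x^2+v^2)\) lies in the polygon \(\Pi=\operatorname{conv}\{(a,a^2):a\in\mathcal A\}\).

Let \(S\) be uniform on \(\mathcal A\), let \(Z\) be an independent standard Gaussian, and put \(Q(t)=\Pr(Z>t)\). Call a joint law \(\mu\) of \((S,Z,x,v)\) *admissible* if \((x,v)\in\Omega\). Define

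\[
\tau(\mu)^2=\frac{\sigma^2+\mathbb E(x-S)^2}{\delta},\qquad A(\mu)=\delta\tau(\mu)-\mathbb EZx,\qquad B(\mu)=\sqrt{\delta\,\mathbb Ev^2}-\mathbb Ev,
\]

\[
V=\min_{\mu\text{ admissible}}\ A(\mu)^2+B(\mu)^2.\tag{2}
\]

The minimum exists by weak compactness, and Cauchy–Schwarz gives \(A>0\) and \(B\ge0\). For a vector \(v\), we define \(B(v)\) using its empirical law.

## 3. ANALYSIS OF THE SEMIDEFINITE HIERARCHY

We will show that the two terms of (1) correspond to the two terms of (2).

### 3.1. Lifting a Covariance Matrix

**Proposition 1** *Fix \(d\), \(K\ge1\), and a finite family of laws on \(\mathcal A\), none a point mass. There is \(\epsilon>0\), independent of \(n\), with the following property. Let \(\nu_1,\dots,\nu_n\) belong to the family, with means \(x_i\) and standard deviations \(v_i\). Suppose that \(X\) is symmetric and*

\[
X_{ii}=1,\qquad K^{-1}I\preceq X\preceq KI,\qquad |X_{ij}|\le\epsilon\quad(i\ne j).\tag{3}
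\]

*Then some level-\(d\) pseudo-expectation has mean \(x\) and covariance \((v_iv_jX_{ij})\).*

**Proof** We use the standardized variables \(z_i=(s_i-x_i)/v_i\). Constants are independent of \(n\) and of \(\epsilon\le1\). Put \(X^\circ=X-I\) and \(Y_{ij}=(X^\circ_{ij})^2\). Then \(\|X^\circ\|\le K\), \(\|Y\|\le K^2\), and each row of \(Y\) has length at most \(K\epsilon\).

*Step 1: a norm on power series.* Fix a degree \(D\); all estimates below hold for every fixed \(D\). On polynomials in \(u\in\mathbb R^n\) of degree at most \(D\), take the inner product in which monomials are orthogonal and \(|u^\alpha|^2=\alpha!\). The adjoint \(\partial_i^*\) is multiplication by \(u_i\) followed by truncation.

Given a formal series \(F\) in \(a,b\in\mathbb R^n\), substitute \(a_i=\partial_i^*\otimes I\) and \(b_i=I\otimes\partial_i\), and let \(\|F\|\) be the resulting operator norm. These operators commute, so the norm is submultiplicative. Any product of \(2D+1\) of them vanishes, so the fixed-point iterations below stop after boundedly many steps. Testing on \(\phi\otimes1\) and \(1\otimes\phi_1\) gives

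\[
|\phi(\partial_a)\phi_1(\partial_b)F(0,0)|\le\|F\|\,|\phi|\,|\phi_1|.\tag{4}
\]

Call a vector \((F_i)\) of series a *row* if \(\|\sum F_iF_i^*\|\le C\), and a *column* if \(\|\sum F_i^*F_i\|\le C\). Thus \(a\) is a row and \(b\) is a column. Each class is preserved by matrices of bounded norm and by entrywise multiplication by bounded series. In either class, \(\|\sum c_iF_i\|\le C|c|\) for scalars \(c_i\).

Call a vector *summable* if it is a sum of boundedly many entrywise products of a row and a column. It is then both a row and a column. Factoring a sum as row times diagonal times column gives

\[
\Big\|\sum_iF_iG_i\Big\|\le C\max_i\|G_i\|\qquad\text{for summable }F.\tag{5}
\]

Finally, \(\|F\|\) is at most a constant times the Euclidean norm of the coefficients of \(F\), and the two norms are equivalent for series in \(a\) alone. This holds because a monomial of bounded degree has boundedly many factorizations.

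*Step 2: the functional.* Let \(\lambda_i(t)=\log\mathbb E_{\nu_i}e^{tz_i}\). Write its formal Legendre transform as \(p^2/2+\gamma_i(p)\), where \(\gamma_i(p)=O(p^3)\). One-variable series act on vectors entrywise. Define \(p(u)\) by \(p=X(u-\gamma'(p))\), and set

\[
\Lambda_0(u)=u^Tp-\tfrac12p^TX^{-1}p-\sum_i\gamma_i(p_i),\qquad\text{so that }\nabla\Lambda_0=p.
\]

For a single coordinate, put \(p=\lambda_i'(a)\) and \(q=\lambda_i'(b)\), and write

\[
\lambda_i(a+b)-\lambda_i(a)-\lambda_i(b)=pq+\beta_i(p,q).
\]

Differentiation at \(a=0\) and at \(b=0\) shows that \(p^2q^2\) divides \(\beta_i\). The exponential of the left side is a positive semidefinite kernel. Hence

\[
e^{pq+\beta_i}=\sum_j r_{ij}(p)r_{ij}(q)/j!,
\]

a finite sum with \(r_{i0}=1\), \(r_{i1}=p\), and \(r_{ij}=O(p^2)\) for \(j\ge2\). Define \(\rho_i\) by

\[
e^{p\xi+\rho_i(p,\xi)}=\sum_jr_{ij}(p)\xi^j/j!.
\]

Then \(p^2\xi^2\) divides \(\rho_i\). Let \(\omega_i(p)\) be the coefficient of \(\xi^2\) in \(\rho_i\). Define a linear functional \(\mathcal L\) on polynomials in \(z\) by

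\[
\mathcal Le^{u^Tz}=e^{\Lambda(u)},\qquad \Lambda(u)=\Lambda_0(u)+\omega(p(u))^TY\omega(p(u)).
\]

It satisfies \(\mathcal L1=1\), \(\mathcal Lz=0\) and \(\mathcal Lzz^T=X\).

Every polynomial has a unique representation \(h(z)=\hat h(\partial_u)e^{u^Tz-\Lambda(u)}|_{u=0}\). Put

\[
\|h\|_*^2=|\hat h|^2=\sum_\alpha(\mathcal L\partial^\alpha h)^2/\alpha!.
\]

Then \(\sum_\alpha\|\partial^\alpha h\|_*^2\le C\|h\|_*^2\), and

\[
\mathcal L(hh_1)=\hat h(\partial_a)\hat h_1(\partial_b)e^{\Gamma}\big|_{0},\qquad\Gamma=\Lambda(a+b)-\Lambda(a)-\Lambda(b).\tag{6}
\]

*Step 3: computing \(\Gamma\).* From now on, \(p=p(a)\) and \(q=p(b)\). Iterating their equations shows that \(p\) is a row and \(q\) is a column. Write \(p(a+b)=p+q+k\) and \(k=Xg\). Substitution gives

\[
\Lambda_0(a+b)-\Lambda_0(a)-\Lambda_0(b)=p^TX^{-1}q-\tfrac12g^TXg+\sum_i\psi_i(p_i,q_i,k_i),\tag{7}
\]

where

\[
\psi(p,q,k)=\gamma(p)+\gamma(q)+\gamma'(p)(q+k)+\gamma'(q)(p+k)-\gamma(p+q+k).
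\]

Moreover, \(g=\partial_k\psi(p,q,k)\), and \(\partial_k\psi\) belongs to the ideal \(\mathcal J=(pq,pk,qk,k^2)\). Iteration from \(k=0\) shows that \(g\) is summable. By (5), the entries of \(k-g=X^\circ g\) are \(O(\epsilon)\). Using (5) again, we may replace \(g^TXg\) by \(g^Tg\), and \(k\) by \(g\), in (7) at a cost of \(O(\epsilon)\).

Let \(g^0\) solve \(g^0=\partial_k\psi(p,q,g^0)\). It is summable, and iteration shows that the entries of \(g-g^0\) are \(O(\epsilon)\). The function \(\psi_i(p_i,q_i,g_i)-g_i^2/2\) is stationary at \(g_i^0\). Its value there is \(\beta_i\), by (7) with \(n=1\). Thus replacing \(g\) by \(g^0\) costs another \(O(\epsilon)\).

Next, \(\omega(p+q+k)-\omega(p)-\omega(q)\) belongs to \(\mathcal J\), so it is summable. Also, \(Y\) maps rows and columns to vectors with entries \(O(\epsilon)\). Therefore

\[
\Gamma=p^TX^{-1}q+\sum_i\beta_i(p_i,q_i)+2\omega(p)^TY\omega(q)+O(\epsilon),\tag{8}
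\]

and each term has bounded norm.

*Step 4: approximate positivity.* Let \(\xi\) be a circular complex Gaussian vector with \(\mathbb E\xi\xi^*=X\). Put

\[
F(p,\xi)=\exp\Big(p^TX^{-1}\xi+\sum_i\rho_i(p_i,\xi_i)\Big),\qquad e^{\Gamma_+}=\mathbb EF(p,\xi)F(q,\bar\xi).
\]

We claim that \(\Gamma_+\) also satisfies (8). In formal variables \(\xi,\zeta\), define \(\chi_i\) by

\[
e^{\chi_i}=e^{\partial_{\xi_i}\partial_{\zeta_i}}\exp\big(\rho_i(p_i,q_i+\xi_i)+\rho_i(q_i,p_i+\zeta_i)\big).
\]

A Gaussian shift and Wick's formula give

\[
e^{\Gamma_+}=e^{p^TX^{-1}q}\,\exp\Big(\sum_{i,j}X^\circ_{ij}\partial_{\xi_i}\partial_{\zeta_j}\Big)\,e^{\sum_i\chi_i}\Big|_{\xi=\zeta=0}.
\]

The case \(n=1\) shows that \(\chi_i=\beta_i\) at \(\xi=\zeta=0\). Setting \(p_i=0\) or \(q_i=0\) shows that

\[
\chi_i=\rho_i(p_i,\xi_i)+\rho_i(q_i,\zeta_i)+\text{a multiple of }p_iq_i.
\]

Consequently, \(\Gamma_+-p^TX^{-1}q-\sum\beta_i\) is a sum over boundedly many connected multigraphs with at least one edge. Vertex labels are summed freely over \(1,\dots,n\), and each edge carries an entry of \(X^\circ\). The three terms of \(\chi_i\) give *left*, *right* and *mixed* vertices, whose weights are respectively rows, columns and summable vectors. Left and right vertices have degree at least two, and no edge joins two left or two right vertices.

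By (5), we may fix the labels of the mixed vertices. It remains to bound the norm of the matrix of edge products, indexed by the left labels and the right labels. The left–right edges form a submatrix of a tensor power of \(X^\circ\). There are three cases.

- *There is a mixed vertex.* For each left or right vertex with only mixed neighbors, use one edge as a vector of length at most \(K\). Every other edge at a mixed vertex is a scalar or diagonal factor of norm at most \(\epsilon\). At least one such factor remains, so the graph contributes \(O(\epsilon)\).
- *There is no mixed vertex, and the graph is not a double edge.* Choose an edge and one further edge at each of its ends, all three distinct. Our matrix is a submatrix of the tensor product of copies of \(X^\circ\) with the matrix \((X^\circ_{il}X^\circ_{ij}X^\circ_{kj})_{(i,k),(l,j)}\). The latter equals \((I\otimes X^\circ)\operatorname{diag}(X^\circ_{ij})(X^\circ\otimes I)\), whose norm is at most \(K^2\epsilon\).
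- *The graph is a left–right double edge.* It contributes exactly \(2\omega(p)^TY\omega(q)\).

This proves the claim, so \(e^\Gamma=e^{\Gamma_+}+O(\epsilon)\). Since \(\mathbb EF(p,\xi)=1\), we have \(\mathbb E|\hat h(\partial_a)F|_{a=0}|^2\ge\hat h(0)^2\). By (4) and (6),

\[
\mathcal Lh^2\ge(\mathcal Lh)^2-C\epsilon\|h\|_*^2.\tag{9}
\]

*Step 5: the alphabet constraints.* Let \(P_i\) be the monic polynomial whose roots are the support points of \(z_i\). Put

\[
c_i=p_i+\gamma_i'(p_i)=(Xa)_i-(X^\circ\gamma'(p))_i.
\]

The vector \(\partial_ip\) solves \(\partial_ip=Xe_i-X(\gamma''(p)\partial_ip)\), so it is a column. Both \(\gamma''(p)\) and \(\omega'(p)\) are rows. Hence (5) gives

\[
\partial_ic_i=1+O(\epsilon),\qquad\partial_i\Lambda=p_i+O(\epsilon)=\lambda_i'(c_i)+O(\epsilon).
\]

Differentiating repeatedly, in the coefficient norm, gives \(\partial_i^j\Lambda=\lambda_i^{(j)}(c_i)+O(\epsilon)\) for each fixed \(j\ge1\). Since \(P_i(\partial)e^{\lambda_i}=0\), it follows that \(N_i:=e^{-\Lambda}P_i(\partial_i)e^\Lambda=O(\epsilon)\). Inserting \(P_i(z_i)\) in (6) multiplies the kernel by \(N_i(a+b)\). Thus

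\[
|\mathcal L(P_i(z_i)hh_1)|\le C\epsilon\|h\|_*\|h_1\|_*.\tag{10}
\]

Also \(\|z_ih\|_*\le C\|h\|_*\), because multiplication by \(z_i\) acts on \(\hat h\) as the adjoint of \(\partial_i+\partial_i\Lambda\).

Call a polynomial *reduced* if its degree in each \(z_i\) is less than \(\deg P_i\). Each function on the product of the supports has a unique reduced representative. Let \(\mathcal L_0\) apply \(\mathcal L\) to that representative.

For reduced \(h,h_1\) in one variable, the difference between \(hh_1\) and its reduction is divisible by \(P_i\), and it vanishes if either factor is constant. By Taylor's formula, it has the form \(P_i\sum_{j,l\ge1}c_{jl}(z)\,\partial^jh\,\partial^lh_1\) with polynomial coefficients. Apply this in every coordinate. For reduced \(h\), the resulting terms of \(\mathcal L_0h^2-\mathcal Lh^2\) contain a factor \(P_i\) and a product \(\partial^\alpha h\,\partial^{\alpha'}h\), where \(\alpha,\alpha'\) have the same nonempty support. By (10), their sum is \(O(\epsilon)\sum_\alpha\|\partial^\alpha h\|_*^2\). So (9) holds for reduced \(h\) with \(\mathcal L_0h^2\) on the left.

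*Step 6: exact positivity.* Let \(\vartheta^2=1-1/(2K)\). Carry out the construction for \(I+\vartheta^{-2}X^\circ\), which satisfies (3) with \(2K\) and \(2\epsilon\). Let \(T\) be the Markov operator that independently keeps each coordinate with probability \(\vartheta\) and otherwise resamples it from \(\nu_i\). Set \(\tilde{\mathbb E}f=\mathcal L_0Tf\), restricting \(f\) to the product of the supports. This functional has the required mean and covariance.

Put \(h=Tf\). In one variable, \(T(f^2)-h^2\) is at each support point a quadratic form in \(h\) that is positive definite modulo constants. Hence, for some \(c_0>0\),

\[
T(f^2)=h^2+c_0\sum_{j\ge1}(\partial^jh)^2+\sum_l(D_lh)^2,
\]

where the finitely many operators \(D_l\) preserve reduced polynomials and annihilate constants.

Tensorizing gives \(T(f^2)=\sum_{\mathcal D}(\mathcal Dh)^2\) for \(f\in\mathcal P_d\). The operators \(\mathcal D\) include every relevant \(\partial^\alpha\), with a coefficient bounded below. An operator acting on a set \(I\) of coordinates has the form \(\sum_{\operatorname{supp}\alpha=I}c_\alpha(z_I)\partial^\alpha\), so \(\sum_{\mathcal D}\|\mathcal Dh\|_*^2\le C\|h\|_*^2\). Step 5 now gives

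\[
\tilde{\mathbb E}f^2\ge c\sum_\alpha(\mathcal L\partial^\alpha h)^2-C\epsilon\|h\|_*^2\ge(c-C\epsilon)\|h\|_*^2.
\]

This is nonnegative for small \(\epsilon\). □

### 3.2. From Complex to Real Channels

Let \(G\in\mathbb R^{m\times n}\) have i.i.d. \(N(0,1/n)\) entries. We use Gordon's inequality in the following form.

**Fact 1** ([7, 22]) *For compact \(T\subset\mathbb R^n\), continuous \(\phi\), and independent standard Gaussian vectors \(g\in\mathbb R^n\), \(h\in\mathbb R^m\),*

\[
\Pr\Big(\min_{e\in T}\big[|Ge|-\phi(e)\big]<0\Big)\le2\Pr\Big(\min_{e\in T}\Big[\frac{|h||e|-g^Te}{\sqrt n}-\phi(e)\Big]\le0\Big).
\]

The entries of \(H\) are dependent, so we need a transfer principle. It rests on the symmetry of overlaps under a small perturbation, a phenomenon known from vector spin glasses [17]. A related nonconvex matrix comparison appears in [24]. We give a direct proof of the form we need.

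**Proposition 2** *Fix \(C_0\) and \(\sigma\ge0\). For nonempty \(T\subset\{|e|\le C_0\sqrt n\}\) and a function \(c\) bounded below, let*

\[
F(H)=\inf_{e\in T}\big[|He-w|^2/n+c(e)\big].
\]

*Then \(F(H)-F(G)\to0\) in probability, uniformly over deterministic \(T\) and \(c\).*

**Proof** By the Gaussian Poincaré inequality, both variances are \(O(1/n)\), so it suffices to compare means. At an arbitrarily small cost, replace \(T\) by a net of size \(e^{O(n)}\), replace \(c\) by its infimum on each cell, and replace the minimum by a soft minimum with a large fixed parameter \(\beta\).

Put \(H_t=\sqrt tH+\sqrt{1-t}G\), \(\hat e=e/(C_0\sqrt n)\) and \(\lambda=n^{3/8}\). For an independent standard Gaussian vector \(g\), let

\[
\Psi(g)=\log\sum_e\exp\big(-\beta|H_te-w|^2-\beta nc(e)+\lambda g^T\hat e\big).
\]

The last term changes \(\mathbb E\Psi\) by at most \(\lambda^2/2=o(n)\), and \(\operatorname{Var}\Psi=O(n)\). Let \(\langle\cdot\rangle\) average over independent samples \(e_1,e_2,\dots\) from the associated Gibbs measure.

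Let \(J\) be the antisymmetric matrix representing multiplication by \(\sqrt{-1}\), and put \(I_{kl}=\hat e_k^TJ\hat e_l\). The covariances of \(H\) and \(G\) differ by \(J_{ab}J_{ij}/n\). In Gaussian integration by parts, the one-sample terms vanish by antisymmetry. With \(r_l=H_te_l-w\), we obtain

\[
\Big|\frac d{dt}\mathbb E\Psi\Big|=\frac{2\beta^2}n\big|\mathbb E\langle(r_1^TJr_2)(e_1^TJe_2)\rangle\big|\le Cn\big(\mathbb E\langle I_{12}^2\rangle\big)^{1/2}.
\]

It remains to show that \(\mathbb E\langle I_{12}^2\rangle\to0\) along any sequence of choices of \(t,T,c\).

Take \(b=\pm n^{-1/8}\). Since \(g+bJg\) has the law of \(\sqrt{1+b^2}\,g\),

\[
\mathbb E\big|\log\langle e^{b\lambda(Jg)^T\hat e}\rangle\big|=\mathbb E|\Psi(g+bJg)-\Psi(g)|=O(\sqrt n).
\]

Jensen's inequality gives \(\mathbb E\langle|(Jg)^T\hat e|\rangle=O(n^{1/4})=o(\lambda)\). Integration by parts in \(g\) then shows that, for every polynomial \(f\) in \((I_{jl})_{j,l\le k}\),

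\[
\mathbb E\Big\langle f\cdot\Big(\sum_{l\le k}I_{1l}-kI_{1,k+1}\Big)\Big\rangle\to0.\tag{11}
\]

Put \(a_l=\hat e_l^TJ\langle\hat e\rangle\), so that \(|a_l|\le1\) and \(\langle a_l\rangle=0\). The choice \(k=2\), \(f=I_{12}\) gives

\[
\mathbb E\langle(I_{12}-a_1+a_2)^2\rangle=\mathbb E\langle I_{12}^2-2I_{12}I_{13}\rangle\to0.
\]

Thus (11) implies \(\mathbb E\langle f\sum_{l\le k}a_l\rangle\to0\) for every translation-invariant polynomial \(f(a_1,\dots,a_k)\).

For \(j\ge2\), the \(j\)th cumulant \(\kappa_j\) of a law has an unbiased estimator \(f\) of this form. Differentiating under an exponential tilt gives \(\langle f\sum a_l\rangle=\kappa_{j+1}\). Hence all Gibbs cumulants of \(a_1\) of order at least three have means tending to zero.

The functions \(\theta\mapsto\mathbb E\log\langle e^{\theta a_1}\rangle\) are analytic and locally uniformly bounded on \(|\Im\theta|<1\). Every subsequential limit is therefore \(\kappa\theta^2/2\), where \(\kappa=\lim\mathbb E\langle a_1^2\rangle\). It is at most \(|\theta|\) on the real line, so \(\kappa=0\). □

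### 3.3. The Cost of the Covariance

Write \(\mathcal C(W)=(\operatorname{tr}(HWH^T)/n)^{1/2}\) and \(X_v=(v_iv_jX_{ij})\).

**Proposition 3** *For every \(\eta>0\) there is \(K\) such that, for every \(\epsilon>0\), the following hold w.h.p. simultaneously for all \(v\in[0,L]^n\).*

*(a) Every \(W\succeq0\) with \(W_{ii}=v_i^2\) satisfies \(\mathcal C(W)\ge B(v)-\eta-K\sqrt{\|W\|/n}\).*

*(b) Some \(X\) satisfying (3) has \(\mathcal C(X_v)\le B(v)+\eta\).*

**Proof** First take a deterministic \(v\) with entries in a fixed finite subset of \((0,\infty)\), whose empirical law tends to a nondegenerate law. Taking expectations under that law, put

\[
\theta=\sqrt{\mathbb Ev^2/\delta},\qquad\alpha=B/\theta>0,\qquad D=\operatorname{diag}(\alpha\theta/v_i).
\]

Then \(\alpha(1+\mathbb ED^{-1})=\delta\) and \(\mathbb E(\alpha-D)v^2=B^2\).

*Lower bound.* For a unit vector \(e\) with \(t=e^TDe\le\alpha\), two applications of Cauchy–Schwarz give

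\[
(|h|-g^Te)/\sqrt n\ge\sqrt\delta-\sqrt{t\,\mathbb ED^{-1}}-o(1)\ge\sqrt{\alpha-t}-o(1).
\]

By Fact 1 and Proposition 2, \(H^TH+D\succeq(\alpha-o(1))I\) w.h.p. Hence \(\mathcal C(X_v)\ge B-o(1)\) for all correlation matrices \(X\).

*Upper bound.* Put \(s(\omega)=\mathbb E(D+\omega)^{-1}\) and \(z(\omega)=\delta/(1+s(\omega))-\omega\). We have \(z(0)=\alpha\) and \(z'(0)=0\). Also \(z''(0)<0\), because \((\mathbb ED^{-2})^2\le\mathbb ED^{-1}\,\mathbb ED^{-3}\). Take \(\omega=\kappa(1-\sqrt{-1})\) with \(\kappa>0\) small and fixed. Then \(\Im s(\omega)>0\), and \(z=z(\omega)\) satisfies \(0<\Im z=O(\kappa^2)\).

Let \(R=(H^TH+D-z)^{-1}\). Both \(\|R\|\) and \(\|HR\|\) are deterministically bounded, so Gaussian concentration gives \(\max_{i,j}|R_{ij}-\mathbb ER_{ij}|\to0\). The matrix \(\mathbb ER\) is diagonal, by invariance under sign changes of complex columns and under complex conjugation. Integration by parts gives

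\[
1-(D_{ii}-z)\mathbb ER_{ii}=\mathbb E(H^THR)_{ii}=a_n\mathbb ER_{ii}+o(1),\qquad a_n=\delta-\tfrac1n\mathbb E\operatorname{tr}(H^THR).
\]

The covariance term \(J\otimes J/n\) contributes only \(O(1/n)\) here, because \(\operatorname{tr}J=\operatorname{tr}(JHRH^T)=0\).

Any limit point \((a,s)\) of \((a_n,\mathbb E\operatorname{tr}R/n)\) thus satisfies \(a=\delta/(1+s)\), \(s=\mathbb E(D-z+a)^{-1}\) and \(\Im s>0\). This system has a unique solution with \(\Im s>0\) [20], so \(a=z+\omega\).

Now take \(W=(\alpha^2\theta^2/\kappa)\Im R\). When \(\|H\|\le C\), its eigenvalues lie between two positive constants depending on \(\kappa\). Its off-diagonal entries are uniformly \(o(1)\), and

\[
W_{ii}=v_i^2+O(\kappa)+o(1),\qquad\mathcal C(W)^2\to\frac{\alpha^2\theta^2}\kappa\Im(\delta-a)=B^2+O(\kappa).
\]

The correlation matrix of \(W\) proves (b) for this \(v\).

*Uniformity.* Choose finitely many laws as above so that, for large \(n\), every vector in \([0,L]^n\) is within \(\eta'\sqrt n\) of one of \(e^{O(n)}\) vectors of these types. For each such vector, consider the set of channels \(H'\) that satisfy both bounds with error \(\eta'\) and have \(\|H'\|\le C\). This set has probability at least \(1/2\). By Gaussian concentration, the Frobenius distance from \(H\) to it exceeds \(t\) with probability at most \(e^{-nt^2/4}\). For a large constant \(t\), a union bound makes all these distances at most \(t\).

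Replacing \(H\) by \(H'\) changes \(\mathcal C(W)\) by at most \(t\sqrt{\|W\|/n}\), which is \(o(1)\) in case (b). For a fixed correlation matrix \(X\), both \(B(v)\) and \(\mathcal C(X_v)\), computed with \(H'\), are \(C\)-Lipschitz in \(v/\sqrt n\). Taking \(\eta'\) small proves both statements. □

### 3.4. The Cost of the Mean

Problem (2) is not convex. The next result supplies the stability needed to attain its value on a random channel.

**Proposition 4** *Let \(\mu\) minimize (2), and put \(f=S+\tau(\mu)Z\). Then \((x,v)=(\xi(f),\zeta(f))\) almost surely, for Lipschitz functions with \(\zeta>0\) and \(\mathbb E\xi'(f)^2\le\delta\). Almost surely, \(\xi(f)\) and \(f\) have the same unique nearest point in \(\mathcal A\).*

**Proof** We enlarge the problem by a variable \(\kappa\ge0\) that moves variance between its two terms. Put

\[
\delta\tau^2=\sigma^2+\mathbb E(x-S)^2+\kappa,\qquad\delta\theta^2=(\mathbb Ev^2-\kappa)_+,
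\]

and minimize \((\delta\tau-\mathbb EZx)^2+(\delta\theta-\mathbb Ev)_+^2\). A minimizer exists. It suffices to show that every minimizer has \(\kappa=0\) and the stated form.

Let \(\alpha'=\delta-\mathbb EZx/\tau>0\). Up to a constant, the linearization of the first term in \((\mu,\kappa)\) is \(\alpha'(\mathbb E(x-f)^2+\kappa)\), where \(f=S+\tau Z\) is held fixed.

*The variable \(v\) is not identically zero.* Otherwise \(\kappa=0\), and \(x\) is the point of \(\mathcal A\) nearest to \(f\). On \(\{a<|f|<1\}\), move mass \(\epsilon/f^2\) from \(x\) to \(-x\), and use the resulting mean and standard deviation. Set \(\kappa=\mathbb Ev^2-(\mathbb Ev)^2/\delta\), which keeps the second term zero. The objective changes by

\[
4\alpha'\epsilon(j-j^2/\delta)+O(\epsilon^2),\qquad j=\mathbb E\big[|f|^{-1};\,a<|f|<1\big].
\]

Since \(j\to\infty\) as \(a\to0\), the change can be made negative.

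*The second term is positive.* Otherwise its first variation vanishes, so \(\kappa=0\) and \(x\) is \(f\) clipped to \([-L,L]\). Then \(v=0\) with positive probability. Thus \(v\) is nonconstant and \(B>0\), a contradiction.

We may now put \(\alpha=\delta-\mathbb Ev/\theta>0\). Optimality in \(\kappa\) gives \(\alpha'\ge\alpha\), with equality if \(\kappa>0\). Optimality in \(\mu\) says that \((x,v)\) almost surely minimizes

\[
\alpha'(x-f)^2+\alpha(v-\theta)^2\qquad\text{over }\Omega.\tag{12}
\]

In the coordinates \((x,x^2+v^2)\in\Pi\), the second derivative of (12) along a line is

\[
2(\alpha'-\alpha)\dot x^2+2\alpha\theta(\dot x^2+\dot v^2)/v.
\]

So (12) is strongly convex on \(\Pi\). Its minimizer \((\xi(f),\zeta(f))\) has \(\zeta>0\), since \(v\) vanishes only at the vertices and has infinite slope there. Comparing the variational inequalities at two nearby values of \(f\) gives local Lipschitz continuity and, almost everywhere,

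\[
(\alpha'-\alpha)\xi'^2+\alpha\theta(\xi'^2+\zeta'^2)/\zeta\le\alpha'\xi'.\tag{13}
\]

Thus both functions are Lipschitz and \(\xi\) is nondecreasing. As \(f\to\pm\infty\), we have \(\xi\to\pm L\) and \(\zeta\to0\), so \(\zeta\) is nonconstant. Gaussian integration by parts gives

\[
\alpha'=\delta-\mathbb E\xi',\qquad\text{while}\qquad\alpha=\delta-\mathbb E\zeta/\theta.
\]

If \(\alpha'=\alpha\), then (13) gives \(\xi'\le\zeta/\theta\), strictly wherever \(\zeta'\ne0\). This contradicts the last display. Hence \(\alpha'>\alpha\) and \(\kappa=0\).

Let \(k(t)=\alpha/(\alpha'-(\alpha'-\alpha)t)\), which is convex and increasing to the left of its pole. By (13), \(\xi'\) lies to the left of the pole and \(\zeta/\theta\ge\xi'k(\xi')\). Since \(\mathbb E\xi'+\alpha'=\delta\), Jensen's inequality gives

\[
\delta\ge\mathbb E\xi'k(\xi')+\alpha'k(0)\ge\delta\,k(\mathbb E\xi'^2/\delta).
\]

As \(k(1)=1\), we conclude that \(\mathbb E\xi'^2\le\delta\).

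Finally, \(\mathbb E\zeta^2=\delta\theta^2\) implies that \(\zeta>\theta\) somewhere. At such a point \(v\) cannot be lowered, so the point lies on a unit circle bounding \(\Omega\). Hence \(\theta<1\). If \(\xi(f)=c\) for an even \(c\), then (12) forces \(\zeta(f)=1\), and variation along the unit circle gives \(f=c\). Continuity and monotonicity of \(\xi\) finish the proof. □

For \((x,v)\in\Omega^n\), define \(\Phi(x,v)=|y-Hx|^2/n+B(v)^2\). Fix a metric for weak convergence of laws.

**Proposition 5** *(a) For every \(\eta>0\), the following holds w.h.p. For each \((x,v)\in\Omega^n\), there is an admissible \(\mu\) with \(A(\mu)\le|y-Hx|/\sqrt n+\eta\) whose \((S,x,v)\)-marginal is within \(\eta\) of the empirical law of \((\bar x_i,x_i,v_i)\).*

*(b) \(\min_{\Omega^n}\Phi\to V\) in probability.*

**Proof** (a) Cover the laws on \(\mathcal A\times\Omega\) by finitely many closed sets of diameter at most \(\eta\). For each set, minimize the residual over the pairs whose empirical law lies in it. By Proposition 2, conditionally on \(\bar x\), we may replace \(H\) by \(G\).

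Apply Fact 1 with the noise treated as an extra column. The comparison process for the residual divided by \(\sqrt n\) is

\[
\sqrt{\delta(\sigma^2+|x-\bar x|^2/n)}-g^T(x-\bar x)/n+o(1).
\]

Every limit point \(\mu\) of the empirical laws of \((\bar x_i,g_i,x_i,v_i)\) is admissible, and this expression converges along with them to \(A(\mu)\). This proves (a), and with it the lower bound in (b).

(b) By Proposition 2 with \(c=\min_vB(v)^2\), where \(v\) ranges over the choices feasible for \(x\), we may again use \(G\). Take a minimizer \(\mu\) with its \(\tau,\xi,\zeta\), and put \(b=\mathbb E\xi'\). Following [4, 5], we start message passing at its fixed point. Let \(x^0=\xi(\bar x+\tau g)\) with \(g\) independent, \(r^{-1}=0\), and

\[
r^k=y-Gx^k+\tfrac b\delta r^{k-1},\qquad f^k=x^k+\tfrac1\delta G^Tr^k,\qquad x^{k+1}=\xi(f^k).
\]

The state evolution theorem for Lipschitz nonlinearities [2, 3] gives the following limits for fixed \(k\). The empirical law of \((\bar x,f^k)\) tends to the law of \((S,S+\tau Z)\). Moreover,

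\[
|r^k|^2/n\to\delta^2\tau^2,\qquad (r^k)^Tr^{k+1}/n\to\delta^2\tau^2c_k.
\]

Here \(c_{-1}=0\) and \(c_k=\varphi(c_{k-1})\), where, for standard Gaussians \(Z,Z'\) with correlation \(c\),

\[
\delta\tau^2\varphi(c)=\sigma^2+\mathbb E(\xi(S+\tau Z)-S)(\xi(S+\tau Z')-S).
\]

By Hermite expansion, \(\varphi\) is a power series with nonnegative coefficients. It satisfies \(\varphi(0)>0\), \(\varphi(1)=1\), and \(\varphi'(1)=\mathbb E\xi'^2/\delta\le1\). Hence \(c_k\uparrow1\). Letting \(n\to\infty\) and then \(k\to\infty\), we obtain

\[
|y-Gx^{k+1}|^2/n\to\tau^2(\delta-b)^2=A(\mu)^2,\qquad B(\zeta(f^k))\to B(\mu).\qquad\square
\]

### 3.5. The Main Results

**Theorem 1** *Fix \(M\), \(\delta\ge1\) and \(\sigma>0\), and let \(V\) be given by (2).*

*(a) For every \(d\ge1\) and \(\eta>0\), w.h.p. \(\mathrm{val}_d/n\le V+\eta\).*

*(b) For every \(\eta>0\) and every sufficiently large fixed \(d\), w.h.p. \(\mathrm{val}_d/n\ge V-\eta\). Moreover, with probability at least \(1-\eta\) for large \(n\), the error rate of conditional rounding is within \(\eta\) of*

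\[
2\big(1-\tfrac1M\big)Q\big(1/\tau(\mu)\big)
\]

*for some minimizer \(\mu\) of (2).*

*(c) There is \(g_0=g_0(M,\delta,\sigma)>0\) such that w.h.p. \(\mathrm{val}_{ml}/n\ge V+g_0\). Thus no fixed level closes the gap to ML, at any SNR.*

**Proof** (a) Take a minimizer of \(\Phi\). Move each \((x_i,v_i)\) to a nearby point of a fixed finite subset of \(\Omega\cap\{v>0\}\). Since \(\|H\|\le C\) w.h.p., this changes \(\Phi\) as little as we wish. Choose a law on \(\mathcal A\) for each point of the subset. Take \(K\) from Proposition 3, and then \(\epsilon\) from Proposition 1. Lift the matrix \(X\) of Proposition 3(b) to level \(d\). The claim follows from (1) and Proposition 5(b).

(b) Conditioning on \(s_i\) lowers the expected variance of \(s_j\) by at least \(W_{ij}^2/L^2\). One repetition of Step 2 of the procedure therefore lowers the expected trace of \(W\) by at least \(\|W\|_F^2/(nL^2)\). Summing over \(d-1\) repetitions shows that the final covariance satisfies

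\[
\mathbb E_{r}\|W\|_F^2\le L^4n^2/(d-1),
\]

where \(\mathbb E_r\) averages over the rounding.

Let \(x\) be the final mean and \(v_i=\sqrt{W_{ii}}\). Single-coordinate marginals are true laws, so \((x,v)\in\Omega^n\). Conditioning preserves (1) on average. Proposition 3(a), with accuracy \(\eta'\), therefore gives

\[
\mathbb E_r\Phi(x,v)\le\mathrm{val}_d/n+C\eta'+CKd^{-1/4}.
\]

Since \(\min\Phi\ge V-o(1)\), the bound on \(\mathrm{val}_d\) follows by taking \(\eta'\) small and then \(d\) large.

By (a) and Markov's inequality, we can also make \(\Phi(x,v)\) arbitrarily close to \(V\) with probability at least \(1-\eta\). By Proposition 5(a) and compactness, the empirical law of \((\bar x_i,x_i,v_i)\) is then close to the marginal of a minimizer. By Proposition 4, that marginal puts no mass on the decision boundaries and has the error probability of \(S+\tau(\mu)Z\).

(c) The admissible laws with \(v\equiv0\) form a compact set, which contains no minimizer by Proposition 4. Apply Proposition 5(a) to the ML solution with \(v=0\). □

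For square channels we can describe the error rate at each individual level. Put

\[
a_\ell(t)=\frac{\sigma^2+\mathbb E(|S+tZ|-\ell)_+^2}{2t},\qquad\tau_b=\arg\min_{t>0}a_L(t),\qquad p_b=2\big(1-\tfrac1M\big)Q(1/\tau_b).
\]

The number \(p_b\) is the limiting error rate of the box relaxation on square real channels [23].

**Theorem 2** *There are absolute constants \(c,C>0\) such that, for \(m=n\) and any fixed \(M\), \(0<\sigma\le1\) and \(d\ge1\), the following hold w.h.p.*

*(a) Every \(x\in[-L,L]^n\) with \(|y-Hx|^2\le\mathrm{val}_d\) has error rate within \(CM^{-1/3}\) of \(p_b\). This includes the mean of every optimal level-\(d\) pseudo-expectation.*

*(b) The ML error rate is at most \(C\sigma^2\).*

*(c) If \(\sigma^2\ge1/M\), then*

\[
p_b\ge1-C(M\sigma^2)^{-1/3},\qquad \mathrm{val}_{ml}\ge c\,(M/\sigma)^{2/3}\,\mathrm{val}_d.
\]

**Proof** Write \(\tau=\tau_b\). When \(\delta=1\), every admissible law satisfies

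\[
A(\mu)=\min_{t>0}\frac{\sigma^2+\mathbb E(x-S-tZ)^2}{2t},\tag{14}
\]

with the minimum at \(t=\tau(\mu)\). For \(0\le\ell\le L\), we also have

\[
\mathbb E(|S+tZ|-\ell)_+^2=\frac2M\sum_{j=0}^{M-1}\mathbb E(tZ-2j+L-\ell)_+^2.\tag{15}
\]

In particular, \(a_L(t)-\sigma^2/(2t)\) is convex and at least \(t/(2M)\), so \(\tau\) is well defined.

Let \(k=(|S+\tau Z|-L)_+\le\tau|Z|\). The equation \(a_L'(\tau)=0\) reads \(\sigma^2=\mathbb Ek(2\tau|Z|-k)\). Hence \(\mathbb Ek^2\le\sigma^2\le\tau^2\mathbb E[Z^2;k>0]\), which gives

\[
a_L(\tau)\le\sigma^2/\tau,\qquad\sigma\le\tau,\qquad M\sigma^2\le C\tau^2(1+\tau).\tag{16}
\]

Now put \(L'=\sqrt{L^2-1}\), so that \(\Delta=L-L'\le2/M\). For \(|x|\le L'\), the pair \((x,1)\) lies in \(\Omega\). A constant \(v\) has \(B=0\) when \(\delta=1\). Clipping \(S+tZ\) to \([-L',L']\) therefore gives

\[
\sqrt V\le a_{L'}(t)\qquad\text{for all }t>0.\tag{17}
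\]

(a) By Theorem 1(a), Proposition 5(a) and compactness, it suffices to bound the error probability, under any tie-breaking, of each admissible \(\mu\) with \(A(\mu)\le\sqrt V\). Put \(t=\tau(\mu)\).

Suppose first that \(\tau<1/M\). Evaluating (17) at \(M^{-1/2}\) gives \(\sqrt V\le CM^{-3/2}\). Since \(A(\mu)\ge a_L(t)\ge t/(2M)\), we get \(\mathbb E(x-S)^2\le t^2\le C/M\). Both the error probability and \(p_b\) are then \(O(1/M)\).

Suppose now that \(\tau\ge1/M\). At \((\tau,L)\), the quantity (15) is at least \(c\tau^2(1+\min(\tau,M))/M\). Replacing \(L\) by \(L'\) increases it by at most \(C\Delta(\Delta+\tau+\tau\min(\tau,M))/M\). Thus

\[
\sqrt V\le(1+\epsilon)a_L(\tau),\qquad\epsilon=C/(M\tau).\tag{18}
\]

Let \(\hat f\) be \(S+tZ\) clipped to \([-L,L]\). By (14), \(A(\mu)\ge a_L(t)+\mathbb E(x-\hat f)^2/(2t)\). Using the convexity noted above, together with (16) and (18), we obtain

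\[
\frac{\sigma^2(t-\tau)^2}{2t\tau^2}+\frac{\mathbb E(x-\hat f)^2}{2t}\le\frac{\epsilon\sigma^2}\tau.
\]

It follows that \(|\log(t/\tau)|\le\sqrt{2\epsilon}\le C\) and \(\mathbb E(x-\hat f)^2\le C/M\).

The derivative of \(Q(1/t)\) with respect to \(\log t\) is at most \(C\sqrt t\). So \(\hat f\) has error probability \(p_b+O(M^{-1/2})\). Uniformly in \(t\), the probability that \(S+tZ\) is within \(r\) of an even integer is at most \(Cr\). Hence \(x\) and \(\hat f\) are quantized differently with probability at most \(Cr+C/(Mr^2)\). Take \(r=M^{-1/3}\).

(b) A volume bound shows that at most \((C(1+r))^{n/2}\) vectors \(e\in(2\mathbb Z)^n\) have \(|e|^2=4rn\). Only \(O(M^2n)\) values of \(r\) occur among differences of symbol vectors. For each such \(e\), we have \(He\sim N(0,4rI)\), so

\[
\Pr(|w-He|\le|w|)\le\mathbb Ee^{-|He|^2/(8\sigma^2)}=(1+r/\sigma^2)^{-n/2}.
\]

For small \(\sigma\), a union bound excludes all \(r\ge C'\sigma^2\), and the error rate is at most \(r\). For other \(\sigma\) the claim is trivial.

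(c) By (16), \(\tau\ge c(M\sigma^2)^{1/3}\), which gives the bound on \(p_b\). Since \(|w-He|^2\) has the law of \((\sigma^2+4r)\chi_n^2\),

\[
\Pr\big(|w-He|^2\le c_1\sigma^2n\big)\le\Big(\frac{3c_1\sigma^2}{\sigma^2+4r}\Big)^{n/2}.
\]

The same union bound gives \(\mathrm{val}_{ml}\ge c_1\sigma^2n\) for a small absolute constant \(c_1\). Finally, \(\tau\ge\sigma\ge1/M\), so (16), (18) and Theorem 1(a) give \(\mathrm{val}_d\le C\sigma^4n/\tau^2\). □

Part (a) also covers the mean of an optimal solution of the relaxation in [14, 21], since that mean lies in the box and has residual at most \(\mathrm{val}_1\).

We have not proved that (2) has a unique minimizer. If several minimizers have different values of \(\tau(\mu)\), Theorem 1(b) does not select among them. Our estimates also do not cover levels that grow at a prescribed rate with \(n\).

## 4. CONCLUSION

We determined the limiting value of the Lasserre hierarchy for QAM detection on large i.i.d. complex Gaussian channels with \(m\ge n\), and showed that it stays below the ML value at every fixed SNR. On square channels with large constellations and \(\sigma\le1\), quantizing the solution of any fixed level performs essentially like the box relaxation. Reliable detection by these methods then requires \(\sigma^2=O(1/M)\), whereas ML needs only a small constant \(\sigma^2\).
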